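\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\GA}{\mathcal G_{23}}
\newcommand{\GB}{\mathcal G_{222}}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}

\title{Markov equilibria of nonzero-sum switching games on the line:\\ existence for two players and two regimes, counterexamples beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study switching games in infinite horizon driven by a nondegenerate one-dimensional diffusion with regime-dependent coefficients. Each player has his own continuous profit function, subject to a growth condition. Switching costs are constants of either sign, round trips are costly, and only a part of each cost, possibly none, goes to the opponents. We prove that every such game with two players and two regimes each has an exact Markov perfect equilibrium, in strategies that may randomize through local times and may yield in a tie. For all larger numbers of players or regimes we construct a game, with some irreversible switches, that has no such equilibrium. We also give an explicit randomized equilibrium for a geometric Brownian game with power profit in which no equilibrium with credible threats is pure.
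\end{abstract}

\noindent\textbf{AMS Classification subjects}: 91A15; 91A55; 60G40; 60J55; 93E20.

\section{Introduction}

A switching game describes agents who act on a common dynamical system by moving among finitely many operating regimes, and who pay for each move. The basic example in economics is a duopoly in which each firm may enter and leave a fluctuating market as often as it likes. This is the competitive version of Dixit's problem \cite{Di}. In energy, one may think of two producers who turn their plants on and off and thereby influence the price.

In this paper the state follows
\begin{equation}\label{sde}
dX_t=b_{S_t}(X_t)\,dt+\sigma_{S_t}(X_t)\,dW_t ,
\end{equation}
where $W$ is a one-dimensional Brownian motion and $S_t$ lists the current regimes of the players. Player $p$ maximizes
\begin{equation}\label{pay}
J^p=\E\Big[\int_0^\infty e^{-rt}f^p_{S_t}(X_t)\,dt-C^p+\theta\sum_{q\ne p}C^q\Big],
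\end{equation}
where $r>0$, $C^p$ is his total discounted switching cost, and $\theta$ is the share of a cost collected by each opponent.

With two players, $f^2=-f^1$ and $\theta=1$, the game is zero-sum. Its value has been studied by Tang and Hou \cite{TH}, Djehiche et al.\ \cite{DHMZ} and El Asri and Mazid \cite{EM}. El Asri and Paka \cite{EP}, whose paper is our starting point, take two regimes for each player, a geometric Brownian state and costs of either sign. They obtain threshold solutions for several families of parameters, extending the one-player solution of Ly Vath and Pham \cite{LP}, and they treat three regimes in \cite{EP3}.

The examples above, however, are not zero-sum: profits are not opposite, and a start-up cost is not paid to the rival. Much less is known in this case, where the comparison principle is lost. Nonzero-sum quasi-variational inequalities go back to Bensoussan and Friedman \cite{BF}. A\"id et al.\ \cite{ABCCV} for impulse games, and Li and Ludkovski \cite{LL} for a switching game on a ladder of regimes, prove verification theorems, which yield an equilibrium once a suitable solution has been found. General existence of Markov equilibria has been obtained for games that end at the first move. Following the threshold equilibria of De Angelis, Ferrari and Moriarty \cite{DFM}, it was proved by D\'ecamps, Gensbittel and Mariotti \cite{DGM} and by Christensen and Schultz \cite{CS} for wars of attrition, where each player always weakly prefers that the other move first. In a switching game the rewards for moving first and second are themselves equilibrium payoffs, so neither their order nor their continuity can be assumed.

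We determine for which numbers of players and regimes a Markov equilibrium always exists. The assumptions and the rule for simultaneous moves are given in Section 2. They require that a part of every cost be lost, and so leave out the zero-sum game itself.
\begin{itemize}
\item With two players and two regimes each, a Markov equilibrium always exists (Theorem \ref{exist}). No monotonicity, symmetry or ordering of payoffs is needed, and no public lottery is used. This covers the entry--exit duopoly.
\item If one player has a third regime, or if there is a third player, there may be no Markov equilibrium, even a randomized one (Theorem \ref{non}).
\item In the geometric Brownian model of \cite{EP}, for every $\theta\in[0,1)$ there are parameters for which every credible equilibrium randomizes (Theorem \ref{gbm}).
\end{itemize}
For existence we let the players switch at bounded rates and then remove the bound. The main point is that on a square of regimes the limiting rates cannot be infinite in both directions of an edge. Regimes in which both players race to move first are then never the destination of a switch, and the discontinuities that arise there do not spread. The counterexamples use a payoff discontinuity created by another player's indifference, an idea due in spirit to Harris, Reny and Robson \cite{HRR}. For non-existence in discrete time see \cite{Le}.

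Section 2 describes the game. Section 3 gives the quasi-variational inequalities and a verification theorem, and Section 4 solves them. Section 5 contains the explicit solution and Section 6 the counterexamples.

\section{Formulation, assumptions and preliminary results}

\subsection{Formulation of the game}

There are $N\ge2$ players, and player $p$ has regimes $1,\dots,d_p$ with $d_p\ge2$. We call $(d_1,\dots,d_N)$ the \emph{format} of the game. Joint regimes are denoted by $s$. A switch of player $p$ from $i$ to $k$ costs $c^p_{ik}\in(-\infty,+\infty]$, and an infinite cost means that the switch is unavailable.

Play proceeds in stages. Stage $k$ starts at time $T_k$, with $T_0=0$, and $X$ follows \eqref{sde} in the current regime. Each player chooses a time in $[T_k,\infty]$ at which to place an \emph{order}. An order names an available switch and is marked either \emph{firm} or \emph{yielding}. The stage ends at the first time $T_{k+1}$ at which an order is placed. If some of the orders placed at that time are firm, exactly these are executed. Otherwise all are executed. Everything else lapses and the next stage begins, possibly with zero duration.

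A \emph{strategy} gives, for each stage, a stopping time and an order measurable at that time. The filtration is generated by the earlier stages, by $W$, and by the player's private random draws. Draws are independent of $W$ and of one another. We write $\cN^p=\sum e^{-rT}$, where $T$ runs over the times of the switches executed by $p$.

A yielding order is a switch at time ``$\tau+$'', as with the split stopping times of \cite{EK}. Some device of this kind is customary in preemption games \cite{FT,RS}.

\begin{defi}
A \emph{Markov strategy} of player $p$ consists, for each $s$, of a closed set $Z^p_s$ (the \emph{sure set}), a locally finite measure $\mu^p_s$ on its complement, and a law on orders which is a Borel function of the state. Let $\ell^y_t$ be the density at $y$ of the time spent by $X$ since the start of the stage, and let $\Lambda_t=\int\ell_t^y\,\mu^p_s(dy)$. The player's \emph{clock rings} if $\Lambda$ reaches a fresh standard exponential variable before $X$ hits $Z^p_s$. He places an order, drawn from the law at the current state, when his clock rings or $X$ hits $Z^p_s$. His \emph{switching region} is the closed set $\Sigma^p_s=Z^p_s\cup\supp\mu^p_s$.
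\end{defi}

Pairs $(Z,\mu)$ describe all Markovian randomized stopping times of a linear diffusion; see \cite[Theorem 2.5]{DGM}.

\begin{defi}\label{eq}
A profile of Markov strategies is a \emph{Markov equilibrium} if the following hold from every initial position $(x,s)$.
\begin{enumerate}[(a)]
\item $\E\cN^p<\infty$ for all $p$. The payoffs are denoted by $v^p_s(x)$.
\item If one player $p$ changes to any strategy for which $\E\cN^p<\infty$, then $T_k\to\infty$ a.s., $J^p$ is well defined, and $J^p\le v^p_s(x)$.
\end{enumerate}
The equilibrium is \emph{credible} if $v^p_{s'}(x)-c^p_{ik}\ge v^p_s(x)$ whenever $x\in\Sigma^p_s$ and $p$ orders there, with positive probability, a switch $i\to k$ leading from $s$ to $s'$.
\end{defi}

By (b), a deviation cannot be deterred by making the play undefined. Credibility excludes, in addition, threats that their author would not want to carry out.

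\subsection{Assumptions}

The state space is an open interval $\cO$, and $\cL_s=\frac12\sigma_s^2\partial_x^2+b_s\partial_x$.

\medskip\noindent\textbf{[H1]} The functions $b_s,\sigma_s$ are locally Lipschitz, $\sigma_s>0$, and the $f^p_s$ are continuous.

\medskip\noindent\textbf{[H2]} There are $C^2$ functions $\psi\ge1$ and $\Psi\ge0$ such that $(r-\cL_s)\psi\ge|f^p_s|$ and $(r-\cL_s)\Psi\ge0$ for all $p,s$, and $\Psi/\psi\to\infty$ at both ends of $\cO$.

\medskip\noindent\textbf{[H3]} Every closed loop of switches of a single player has positive total cost, and $0\le\theta<1/(N-1)$.

\medskip
For geometric Brownian motions with drift rates below $r$ and profits of linear growth, [H2] holds with $\psi=C(1+x)$ and $\Psi=x^{-\delta}+x^{1+\delta}$, $\delta>0$ small.

\subsection{Preliminary results}

Discounted quantities evaluated at an infinite time are set to zero.

\begin{lem}\label{ui}
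Under any strategies, $\E\int e^{-rt}|f^p_{S_t}(X_t)|dt\le\psi(x)$ and $\E[e^{-r\tau}\psi(X_\tau)]\le\psi(x)$ for every stopping time $\tau$ of the play. The variables $e^{-r\tau}\psi(X_\tau)$ are uniformly integrable, and tend to zero in $L^1$ on any event on which $\tau\to\infty$. If the $T_k$ have a finite limit, then $X_{T_k}$ converges in $\cO$.
\end{lem}

\begin{proof}
The processes $e^{-rt}\Psi(X_t)$ and $e^{-rt}\psi(X_t)+\int_0^te^{-ru}|f^p_{S_u}(X_u)|du$ are nonnegative supermartingales. For every $\delta>0$ we have $\psi\le C_\delta+\delta\Psi$. This gives all but the last claim. By the maximal inequality for the first process, $X$ stays a.s.\ in a compact subset of $\cO$ on bounded time intervals. The coefficients are bounded there, which gives the last claim.
\end{proof}

For a locally bounded sequence of functions $y_n$ we use the relaxed limits of Barles and Perthame \cite{BP},
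\[
\overline y(x)=\limsup_{n\to\infty,\ x'\to x}y_n(x'),\qquad \underline y(x)=\liminf_{n\to\infty,\ x'\to x}y_n(x').
\]
A sequence $\lambda_n\ge0$ \emph{explodes at $x$} if $\int_I\lambda_n\to\infty$ for every open interval $I\ni x$.

\begin{lem}\label{ode}
Near a point $x$, let $y_n$ be uniformly bounded $C^2$ functions and let $\eta_n\ge0$ be bounded in $L^1$.
\begin{enumerate}[(i)]
\item If $\cL_sy_n\ge-\eta_n$, then near $x$ the $y_n$ are uniformly Lipschitz and $\cL_sy_n$ is bounded in $L^1$.
\item If $\cL_sy_n\ge\lambda_n(y_n-M)-\eta_n$ for a constant $M$, and $\lambda_n\ge0$ explodes at $x$, then $\overline y(x)\le M$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) In the natural scale, $\cL_s=\alpha\,\partial^2$ with $\alpha$ continuous and positive. Adding to $y_n$ a second primitive of $\eta_n/\alpha$ gives uniformly bounded convex functions. Such functions are locally uniformly Lipschitz, with second derivatives locally bounded in $L^1$. The primitives have the same two properties.

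(ii) The functions $\Phi_n=((y_n-M)^+)^3$ satisfy $\cL_s\Phi_n\ge3\lambda_n\Phi_n-C\eta_n$. By (i), near $x$ they are uniformly Lipschitz and $\int\lambda_n\Phi_n$ is bounded. If $\overline y(x)>M$, then along a subsequence $\Phi_n$ is bounded away from zero on a fixed interval around $x$. This contradicts the explosion.
\end{proof}

\section{Quasi-variational inequalities and switching regions}

In Sections 3--5 the format is $(2,2)$ and $q=3-p$. Let $s^p$ be the regime obtained from $s$ by a switch of player $p$, and let $c^p_s$ be the cost of this switch. Given functions $v_s=(v^1_s,v^2_s)$, the payoffs of player $p$ as leader and as follower are
\[
L^p_s=v^p_{s^p}-c^p_s,\qquad F^p_s=v^p_{s^q}+\theta c^q_s .
\]
Terms and conditions involving an unavailable switch are omitted throughout. Let $E^p_s\in\R^2$ be the payoff vector when $p$ moves alone; its coordinate $p$ is $L^p_s$ and its coordinate $q$ is $F^q_s$.

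We consider Markov strategies whose orders are yielding on $Z^p_s\setminus A^p_s$ and firm elsewhere, for some Borel sets $A^p_s\subset Z^p_s$. The \emph{race region} is $R_s=Z^1_s\cap Z^2_s$. The system to be solved is as follows.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item The sets $A^1_s,A^2_s$ partition $Z^1_s\cup Z^2_s$, and $v_s=E^p_s$ on $A^p_s$.
\item $v_s$ is Borel, $|v_s|\le C\psi$, and the restriction of $v_s$ to the closure in $\cO$ of $\cO\setminus R_s$ is continuous.
\item $v^p_s\ge L^p_s$ outside $R_s$; \ $v^p_s\ge F^p_s$ on $Z^q_s$; \ $v^p_s\le L^p_s$ on $\Sigma^p_s$.
\item On $\cO\setminus Z^q_s$, the function $v^p_s$ is locally a difference of convex functions, and
\[
\nu^p_s:=(r-\cL_s)v^p_s-f^p_s-(F^p_s-v^p_s)\,\mu^q_s
\]
is a nonnegative measure carried by $Z^p_s$.
\end{enumerate}

\begin{rem}\label{gauge}
We may assume that every available switch of player $p$ has the same cost $c_p>0$. Indeed, by [H3] the finite costs can be written as $c^p_{ik}=c_p+h_p(k)-h_p(i)$ with $c_p>0$. Put $g^p_s=h_p(s_p)-\theta h_q(s_q)$, where $s_p$ is the regime of $p$. Replace the costs by $c_p$, the profits by $f^p_s-rg^p_s$, and $v^p_s$ by $v^p_s-g^p_s$. Summation by parts shows that $J^p$ changes by the constant $-g^p_{S_0}$, where $S_0$ is the initial regime. Conditions (A1)--(A4) are unchanged, and [H2] persists after adding a constant to $\psi$. We use this normalization in the proofs of Sections 3 and 4.
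\end{rem}

\begin{theo}\label{verif}
Assume [H1]--[H3]. If (A1)--(A4) hold, the strategies form a credible Markov equilibrium with payoffs $v$. In equilibrium two orders are a.s.\ never executed together.
\end{theo}

\begin{proof}
Adding the last inequality of (A3) for $s$ and for $s^p$ would give $2c_p\le0$. Hence
\begin{equation}\label{disj}
\Sigma^p_s\cap\Sigma^p_{s^p}=\emptyset .
\end{equation}

\emph{Step 1: one stage.} Start from $(x,s)$. Let $q$ use his Markov strategy and let $p$ order at an arbitrary stopping time $\tau$. Let $T$ be the end of the stage. Let $\Pi$ be the lump sum received by $p$ at $T$, plus the value of $v^p$ at $X_T$ in the new regime. We claim that
\begin{equation}\label{stage}
v^p_s(x)\ge\E\Big[\int_0^Te^{-rt}f^p_s(X_t)dt+e^{-rT}\Pi\Big],
\end{equation}
with equality when $p$ uses his Markov strategy.

We drop the indices $p,s$ from $v,f,F,L$. Let $H$ be the hitting time of $Z^q_s$, let $\Lambda$ be the functional of $q$, and let $\zeta$ be the time at which his clock rings ($\zeta=\infty$ if it does not). Suppose first that $x\notin Z^q_s$. Let $H_m$ be the exit times from compact intervals exhausting the component of $\cO\setminus Z^q_s$ that contains $x$, and put $\tau_m=\tau\wedge H_m\wedge m$. The It\^o--Tanaka formula and (A4) give
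\[
v(x)\ge\E\Big[\int_0^{\tau_m}e^{-rt-\Lambda_t}\big(f(X_t)dt+F(X_t)d\Lambda_t\big)+e^{-r\tau_m-\Lambda_{\tau_m}}v(X_{\tau_m})\Big].
\]
Equality holds if $\tau$ does not exceed the hitting time of $Z^p_s$, since no local time accumulates on $Z^p_s$ before then. For $t<H$, $e^{-\Lambda_t}$ is the conditional probability of $\zeta>t$ given $W$ and the draws of $p$. In particular $\zeta=\tau<\infty$ has probability zero. Letting $m\to\infty$, and using (A2) and Lemma \ref{ui}, we obtain
\[
v(x)\ge\E\Big[\int_0^Te^{-rt}f(X_t)dt+e^{-rT}\big(F(X_T)\one_{\zeta<\tau\wedge H}+v(X_T)\one_{\zeta\ge\tau\wedge H}\big)\Big],
\]
with the same case of equality. For $x\in Z^q_s$ this is a trivial equality.

On $\{\zeta<\tau\wedge H\}$ we have $\Pi=F(X_T)$. Otherwise put $y=X_T$. If $\tau<H$, then $y\notin R_s$ and $\Pi=L(y)\le v(y)$. If $H\le\tau$, then $y\in Z^q_s$ and there are three possibilities.
\begin{itemize}
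\item Player $q$ moves alone. Then $\Pi=F(y)\le v(y)$ by (A3).
\item Both move. By \eqref{disj}, $y\notin R_{s^q}$, so $\Pi=L^p_{s^q}(y)+\theta c_q\le F(y)\le v(y)$.
\item Player $p$ moves alone. Then the order of $q$ was yielding, so $y\in A^p_s$ and $\Pi=L(y)=v(y)$.
\end{itemize}
This proves \eqref{stage}. Suppose now that $p$ uses his Markov strategy. If $\tau<H$, then $y\in\Sigma^p_s$ and $L(y)=v(y)$. His clock a.s.\ does not ring at $H$. So if $H\le\tau$, only the player whose set $A$ contains $y$ moves, and $\Pi=v(y)$ by (A1).

\emph{Step 2: all stages.} Let $\cN^p_k$ be the part of $\cN^p$ due to the first $k$ stages. Applying \eqref{stage} conditionally at each stage gives
\begin{equation}\label{iter}
v^p_s(x)\ge\E\Big[\int_0^{T_k}e^{-rt}f^p_{S_t}(X_t)dt-c_p\cN^p_k+\theta c_q\cN^q_k+e^{-rT_k}v^p_{s(k)}(X_{T_k})\Big],
\end{equation}
where $s(k)$ is the regime after $k$ stages. Under the Markov profile equality holds for both players. Adding the two equalities gives
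\[
(1-\theta)\,\E[c_1\cN^1_k+c_2\cN^2_k]\le C\psi(x).
\]
So (a) of Definition \ref{eq} holds and $T_k\to\infty$. Lemma \ref{ui} then gives $J^p=v^p_s(x)$.

Let $p$ deviate with $\E\cN^p<\infty$. If the $T_k$ had a finite limit, then eventually only $q$ would switch, back and forth between two regimes. The limit of $X_{T_k}$ would belong to his switching regions in both, contrary to \eqref{disj}. So $T_k\to\infty$. By \eqref{iter}, $\E\cN^q<\infty$ if $\theta>0$. Hence $J^p$ is well defined, and $k\to\infty$ gives $J^p\le v^p_s(x)$. Credibility is the last part of (A3).
\end{proof}

\section{Existence: two players with two regimes each}

\begin{theo}\label{exist}
Under [H1]--[H3], in the format $(2,2)$, the system (A1)--(A4) has a solution. Consequently the game has a credible Markov equilibrium.
\end{theo}

\subsection{Switching at bounded rates}

Let $\cO_n\uparrow\cO$ be open intervals with compact closure in $\cO$. On $\cO_n$, with zero boundary values, consider
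\begin{equation}\label{pen}
\begin{gathered}
(r-\cL_s)v^p_s-f^p_s=\lambda^p_s\,(L^p_s-v^p_s)+\lambda^q_s\,(F^p_s-v^p_s),\\
\lambda^p_s=n\min\{(L^p_s-v^p_s)^+,1\}.
\end{gathered}
\end{equation}
The first term on the right is nonnegative. In vector form the right side is $\sum_p\lambda^p_s(E^p_s-v_s)$.

\begin{lem}
System \eqref{pen} has a $C^2$ solution, and $-\psi\le v^p_s\le3\psi$.
\end{lem}

\begin{proof}
For fixed continuous rates with values in $[0,n]$, the equations form a linear cooperative system for each $p$. The maximum principle gives uniqueness and a uniform bound depending on $n$ but not on the rates. The Fredholm alternative gives existence, and the equations then give a $C^2$ bound. So the map that sends $v$ to its rates, and then to the solution of the linear system, is continuous on $C(\overline{\cO}_n)^8$ with relatively compact range. Schauder's theorem gives a solution.

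Suppose that $v^p_s+\psi$ has a negative minimum over $(x,s)$. It is attained at an interior point, where $(r-\cL_s)(v^p_s+\psi)<0$ and $F^p_s\ge v^p_s$. This contradicts \eqref{pen} and [H2]. At a positive maximum of $v^1_s+v^2_s-2\psi$, the sum of the two right sides of \eqref{pen} is nonpositive because $\theta<1$, and we get a contradiction in the same way. Thus $v^p_s\ge-\psi$ and $v^1_s+v^2_s\le2\psi$.
\end{proof}

Denote these solutions and their rates by $v^{p,n}_s$ and $\lambda^{p,n}_s$. Pass to a subsequence along which $v^{p,n}_s$ converges at rational points, and $\int_I\lambda^{p,n}_s$ converges in $[0,\infty]$ for each compact interval $I\subset\cO$ with rational ends. Define
\[
Z^p_s=\{x:\ \lambda^{p,n}_s\text{ explodes at }x\}.
\]
This set is closed, and outside it the rates are locally bounded in $L^1$. Along a further subsequence, $\lambda^{p,n}_s\,dx$ converges vaguely on $\cO\setminus Z^p_s$ to a locally finite measure $\mu^p_s$.

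\subsection{The graph of immediate switches}

Fix $x\in\cO$. All relaxed limits in this subsection are taken at $x$. Let $\Gamma(s)=\{p:x\in Z^p_s\}$, and draw an arrow $s\to s^p$ for each $p\in\Gamma(s)$.

\begin{lem}\label{rules}
\begin{enumerate}[(a)]
\item If $q\notin\Gamma(s)$, then near $x$ the functions $v^{p,n}_s$ are uniformly Lipschitz and converge uniformly, and every term of their equation is bounded in $L^1$.
\item If $q\in\Gamma(s)$, then $\underline v^p_s\ge\underline v^p_{s^q}+\theta c_q$.
\item If $x\in\Sigma^p_s$, in particular if $p\in\Gamma(s)$, then $\underline v^p_s\le\overline v^p_{s^p}-c_p$.
\item If $\Gamma(s)\ne\emptyset$, then $\overline{\kappa\cdot v_s}\le\max_{p\in\Gamma(s)}\overline{\kappa\cdot E^p_s}$ for every $\kappa\in\R^2$.
\item If $\Gamma(s)\ne\{1,2\}$, then $\underline{L^p_s-v^p_s}\le0$ for $p=1,2$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), apply Lemma \ref{ode}(i) to $-v^{p,n}_s$. The first term on the right of \eqref{pen} has the required sign, and the second is bounded in $L^1$. For (b), drop the first term and apply Lemma \ref{ode}(ii) to $-v^{p,n}_s$, with $\lambda_n=\lambda^{q,n}_s$ and any $M>-\underline F^p_s$. In (c) there are points $x_n\to x$ with $\lambda^{p,n}_s(x_n)>0$, and at these points $v^{p,n}_s<L^{p,n}_s$. For (d), apply Lemma \ref{ode}(ii) to $\kappa\cdot v^n_s$, with $\lambda_n=\sum_{p\in\Gamma(s)}\lambda^{p,n}_s$ and any $M$ above the stated maximum. The remaining terms are bounded in $L^1$. If (e) fails, both $\lambda^{p,n}_s$ and $\lambda^{p,n}_s(L^{p,n}_s-v^{p,n}_s)$ explode at $x$. The first fact gives $p\in\Gamma(s)$, and the second, by (a), gives $q\in\Gamma(s)$.
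\end{proof}

\begin{lem}\label{oneway}
No edge carries arrows in both directions. That is, $Z^p_s\cap Z^p_{s^p}=\emptyset$.
\end{lem}

\begin{proof}
Letters refer to Lemma \ref{rules}. Suppose that there are arrows $s\to t$ and $t\to s$, where $t=s^p$. Applying (b) to player $q$ at $s$ and at $t$ gives $2\theta c_p\le0$. This settles the case $\theta>0$.

Let $\theta=0$. Call $z$ a \emph{sink} if $\Gamma(z)=\emptyset$. By (a), both payoffs converge at a sink. If $\kappa$ has positive entries, (d) shows that any other regime has a successor at which $\overline{\kappa\cdot v}$ is strictly larger. So a sink can be reached from every regime $s'$. Letting $\kappa$ tend to a coordinate vector, we get
\begin{equation}\label{sink}
\overline v^p_{s'}\le\max\{v^p_z:\ z\text{ is a sink reachable from }s'\}.
\end{equation}

Among the sinks reachable from $s$ and $t$, choose $z$ with the largest value $M=v^p_z$. It is $s^q$ or $t^q$; name $s$ and $t$ so that $z=s^q$. By (c) and \eqref{sink},
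\begin{equation}\label{low}
\underline v^p_s\le\overline v^p_t-c_p\le M-c_p .
\end{equation}
By (b), there is then no arrow $s\to z$. We have shown that if an edge of either player carries two arrows, his best reachable sink receives no arrow from the ends of that edge.

So $z$ is reached along $t\to t^q\to z$, and it is the only sink. The statement just proved, applied to player $q$, shows that there is no arrow $t^q\to t$. Now (a) and (e) at $t^q$ give $\underline v^p_{t^q}\ge M-c_p$. Next, (b) at $t$ gives $\underline v^p_t\ge M-c_p$, and (c) at $t$ gives $\overline v^p_s\ge M$. But $q\notin\Gamma(s)$, so $\overline v^p_s=\underline v^p_s$ by (a). This contradicts \eqref{low}.
\end{proof}

\subsection{Proof of Theorem \ref{exist}}

Letters again refer to Lemma \ref{rules}.

\emph{Step 1: convergence outside the race region.} If $\Gamma(s)=\emptyset$, both payoffs converge near $x$ by (a). Let $\Gamma(s)=\{p\}$. Then $v^{p,n}_s$ converges uniformly near $x$ by (a). So does $v^{q,n}_{s^p}$, because $p\notin\Gamma(s^p)$ by Lemma \ref{oneway}. Thus $F^{q,n}_s$ converges uniformly near $x$. Applying (d) to plus and minus the $q$-th coordinate gives $\overline v^q_s=\underline v^q_s$. Hence $v^n_s$ converges locally uniformly on $\cO\setminus R_s$ to a continuous function $v_s$.

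By Lemma \ref{oneway}, $Z^p_s$ does not meet $R_{s^p}$. So $E^{p,n}_s$ converges locally uniformly, on a neighbourhood of $Z^p_s$, to a continuous limit $E^p_s$. By (d), $v_s=E^p_s$ on $Z^p_s\setminus R_s$.

\emph{Step 2: the race region.} On $R_s$, (b) and (c) give $G^p:=L^p_s-F^p_s\ge0$. Then (d) gives
\begin{equation}\label{race}
\overline v^p_s\le L^p_s,\qquad \overline{v^1_s+v^2_s}\le L^1_s+L^2_s-\min(G^1,G^2)\qquad\text{on }R_s .
\end{equation}
We do not take a limit on $R_s$. Instead we give the lead to the player who gains more from it:
\[
A^1_s=(Z^1_s\setminus R_s)\cup\{x\in R_s:G^1\ge G^2\},\qquad A^2_s=(Z^1_s\cup Z^2_s)\setminus A^1_s ,
\]
and we define $v_s=E^p_s$ on $R_s\cap A^p_s$. Then (A1) holds, $v_s$ is Borel, $|v_s|\le C\psi$, and
\begin{equation}\label{between}
F^p_s\le v^p_s\le L^p_s\qquad\text{on }R_s .
\end{equation}

\emph{Step 3: condition (A3).} Suppose that $x\in R_{s^p}$, so that $x\notin Z^p_s$. By \eqref{race} and \eqref{between} for the regime $s^p$, both $\overline v^p_{s^p}(x)$ and $v^p_{s^p}(x)$ are at most $v^p_s(x)-c_p$. Therefore
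\begin{equation}\label{noentry}
L^p_s(x)<v^p_s(x),\quad\text{and}\quad\lambda^{p,n}_s=0\ \text{near $x$ for large $n$},\qquad\text{if }x\in R_{s^p}.
\end{equation}
Outside $R_s\cup R_{s^p}$, Step 1 and (e) give $L^p_s\le v^p_s$. This proves the first part of (A3). The second follows from (A1) and \eqref{between}. By \eqref{noentry}, $\Sigma^p_s$ does not meet $R_{s^p}$. So the third part follows from (c) outside $R_s$, and from \eqref{between} on $R_s$.

\emph{Step 4: condition (A2).} Let $x\in\partial R_s$, and let $x_k\to x$ with $x_k\notin R_s$. We have $v^p_s(x_k)\ge L^p_s(x_k)$, the function $L^p_s$ is continuous near $x$, and $\limsup_kv^p_s(x_k)\le\overline v^p_s(x)\le L^p_s(x)$. So $v_s(x_k)\to(L^1_s,L^2_s)(x)$. The second inequality in \eqref{race} now forces $\min(G^1,G^2)=0$ at $x$. The follower at $x$ is a player with the smaller gap, so $v_s(x)=(L^1_s,L^2_s)(x)$. This holds at every point of $\partial R_s$, and (A2) follows.

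\emph{Step 5: condition (A4).} On $\cO\setminus Z^q_s$, (a) shows that $(v^p_s)''$ is a measure and that $\cL_sv^{p,n}_s\to\cL_sv^p_s$ vaguely. Moreover
\[
\lambda^{q,n}_s(F^{p,n}_s-v^{p,n}_s)\,dx\to(F^p_s-v^p_s)\,\mu^q_s\qquad\text{vaguely}.
\]
Outside $R_{s^q}$ this follows from Step 1, and near $R_{s^q}$ both sides vanish by \eqref{noentry}. So $\nu^p_s$ is the vague limit of the nonnegative measures $\lambda^{p,n}_s(L^{p,n}_s-v^{p,n}_s)\,dx$. Outside $Z^p_s$ the rates are locally bounded in $L^1$, and $(L^{p,n}_s-v^{p,n}_s)^+\to0$ locally uniformly by Steps 1 and 3. So $\nu^p_s$ is carried by $Z^p_s$. Theorem \ref{verif} completes the proof. \qed

\section{Explicit solution: power profit with partly lost costs}

We return to the model of \cite{EP}, changing only $\theta=1$ into a fixed $\theta\in[0,1)$. Let $\cO=(0,\infty)$, $0<\gamma<1$, and
\[
f^1=x^\gamma=-f^2,\qquad \cL_{ij}=\tfrac12\sigma^2x^2\partial_x^2+b_{ij}x\partial_x,\qquad b_{11}<b_{12}<b_{21}=b_{22}<r .
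\]
All costs are finite and positive. We write $c=c^1_{12}$ and $\chi=c^2_{12}$, and assume $c^2_{21}>c$. Put
\[
K_{ij}=\big(r-b_{ij}\gamma+\tfrac12\sigma^2\gamma(1-\gamma)\big)^{-1},\qquad K=K_{21},\qquad g(x)=Kx^\gamma-c .
\]
Let $m_j>1$ be the positive root of $\frac12\sigma^2m(m-1)+b_{1j}m=r$.

If player 2 stays in regime $j$, player 1 faces the stopping problem solved in \cite{LP}. Its value is
\[
u_j=K_{1j}x^\gamma+\frac{\gamma c}{m_j-\gamma}\Big(\frac x{x_j}\Big)^{m_j}>g\quad\text{for }x<x_j,\qquad u_j=g\quad\text{for }x\ge x_j,
\]
where
\[
x_j^\gamma=\frac{m_jc}{(m_j-\gamma)(K-K_{1j})}=\frac c{K\gamma}\cdot\frac{r+\frac12\sigma^2\gamma m_j}{b_{21}-r/m_j+\frac12\sigma^2(m_j-1)} .
\]
On $[x_j,\infty)$ we have $(r-\cL_{1j})g-x^\gamma=(K/K_{1j}-1)x^\gamma-rc>0$, so the hitting time of this set is the only optimal rule. Since $\gamma b_{21}<r$, differentiation shows that $x_j$ is strictly decreasing in $m_j$. Thus $x_1<x_2$, and $x_1\uparrow x_2$ as $b_{11}\uparrow b_{12}$.

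The corresponding loss of player 2 in regime $(1,2)$ is
\[
w_2=u_2+(1-\theta)\,c\,\min(x/x_2,1)^{m_2}\le Kx^\gamma .
\]
Let $D=Kx^\gamma-\theta c-w_2$. Then $D=0$ on $[x_2,\infty)$ and $D'(x_2-)=-(1-\theta)cm_2/x_2<0$. Take $b_{11}$ so close to $b_{12}$, and then $\chi$ so small, that
\begin{equation}\label{param}
D'<0\ \text{ on }[x_1,x_2),\qquad 0<\chi<D(x_1).
\end{equation}
Let $z\in(x_1,x_2)$ solve $D(z)=\chi$, and define
\[
w_1=\begin{cases}K_{11}x^\gamma+Bx^{m_1},&x<x_1,\\ w_2+\chi,&x_1\le x\le z,\\ Kx^\gamma-\theta c,&x>z,\end{cases}
\]
with $B$ chosen to make $w_1$ continuous. Finally put
\[
h_1=(K/K_{11}-1)x^\gamma-rc,\quad h_2=(b_{12}-b_{11})xw_2'+r\chi,\quad \kappa=\tfrac12\sigma^2x_1^2\big(w_1'(x_1-)-w_2'(x_1)\big).
\]

\begin{theo}\label{gbm}
In this model, assume \eqref{param}.
\begin{enumerate}
\item A credible Markov equilibrium is given by $Z^1_{12}=[x_2,\infty)$, $Z^1_{11}=[z,\infty)$ and
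\[
\mu^1_{11}=\frac{\kappa\,\delta_{x_1}+h_2\one_{(x_1,z)}dx}{D-\chi},\qquad
\mu^2_{11}=\frac{h_1\one_{(x_1,z)}dx}{u_2+\theta\chi-g},
\]
with all other sure sets empty, all other measures zero, and all orders firm. Its payoffs are $v_{1j}=(u_j,-w_j)$ and $v_{2j}=(Kx^\gamma,-Kx^\gamma)$.
\item There is no credible Markov equilibrium in which all the measures $\mu^p_s$ vanish.
\end{enumerate}
\end{theo}

\begin{proof}
1. On $(0,x_1)$ the function $y=w_2+\chi-w_1$ satisfies $(r-\cL_{11})y=h_2>0$, with $y(0+)=\chi$ and $y(x_1)=0$. So $y>0$ there, and $\kappa>0$ by Hopf's lemma. The two measures are therefore nonnegative, and they are locally finite outside the sure sets.

Conditions (A1) and (A2) are clear. Condition (A4) outside regime $(1,1)$ holds by the definition of $u_2$ and $w_2$. In regime $(1,1)$,
\[
(r-\cL_{11})u_1-x^\gamma=h_1\one_{(x_1,\infty)}dx,\qquad (r-\cL_{11})w_1-x^\gamma=\kappa\delta_{x_1}+h_2\one_{(x_1,z)}dx\ \text{ on }(0,z).
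\]
On $[x_1,z]$ we have $F^1_{11}-v^1_{11}=u_2+\theta\chi-g$ and $F^2_{11}-v^2_{11}=\chi-D$. This gives (A4).

For (A3), we have $g\le u_j\le Kx^\gamma$, and $w_1\le w_2+\chi$ since $y>0$ on $(0,x_1)$ and $D\le\chi$ on $[z,\infty)$. The required equalities hold on the switching regions. Also $w_1\ge u_1$: this is clear on $[x_1,\infty)$, and below $x_1$ the difference is a multiple of $x^{m_1}$. Hence $w_1+c^2_{21}>Kx^\gamma\ge w_2$. Theorem \ref{verif} applies.

2. Take such an equilibrium and write $U=v^1$, $Y=-v^2$. Since costs are positive, $U\le Y$. Never switching shows that $U_{2j}\ge Kx^\gamma$ and $Y_{ij}\le Kx^\gamma$. So $U_{2j}=Y_{2j}=Kx^\gamma$. An immediate firm order gives $U_{1j}\ge g$, whence $Y_{11}+c^2_{21}>Y_{12}$. By credibility $Z^2_{12}=\emptyset$. It follows that $U_{12}=u_2$ and $Y_{12}=w_2$.

Suppose that $x\in Z^2_{11}$. Credibility gives $w_2(x)+\chi\le Kx^\gamma$, so $\theta>0$ or $x<x_2$. In both cases player 1 obtains $u_2(x)+\theta\chi>g(x)$ by placing no order, so $x\notin Z^1_{11}$ by credibility. Thus $Y_{11}(x)=w_2(x)+\chi$. But $(r-\cL_{11})(w_2+\chi)-x^\gamma$ is a measure with strictly positive density and a positive atom at $x_2$. So player 2 gains by postponing his switch until $X$ leaves a small interval around $x$. This contradiction shows that $Z^2_{11}=\emptyset$.

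Consequently $Z^1_{11}=[x_1,\infty)$, and $Y_{11}(x)\to w_2(x_1)+D(x_1)>w_2(x_1)+\chi$ as $x\uparrow x_1$. Player 2 then gains by switching just below $x_1$, a contradiction.
\end{proof}

\noindent\textbf{Interpretation.} By switching, player 2 concedes a slightly higher drift and so postpones the larger move of player 1. The concession is useful only if that move is imminent, while player 1 prefers to wait if the concession is coming. On $[x_1,z)$ each player keeps the other indifferent.

\section{Non-existence: a third regime or a third player}

\begin{theo}\label{non}
For every format other than $(2,2)$ there is a game satisfying [H1]--[H3] that has no Markov equilibrium. It can be chosen with $\theta=0$, bounded smooth profits, and costs in $\{0,1,+\infty\}$.
\end{theo}

It suffices to construct games $\GA$ and $\GB$ of formats $(2,3)$ and $(2,2,2)$. Further regimes and players can then be added with infinite costs.

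\subsection{The two games}

Let $\cO=\R$, $r=1$, $\theta=0$ and $b_s=0$. We call the regime of player 1 the \emph{row}; each of his two switches costs $1$. We call the joint regime of the other players the \emph{column}. Their available switches are free, and are as follows.
\begin{itemize}
\item In $\GA$, player 2 can move from column 1 to column 2 or 3, and has no other switch.
\item In $\GB$, players 2 and 3 can each switch once. In column 1 neither has switched, in column 2 only player 2 has, in column 3 only player 3 has, and in column 4 both have.
\end{itemize}
Let $P$ be the last player, so $P=2$ in $\GA$ and $P=3$ in $\GB$. Regimes are indexed by row and column. The volatility is $\sqrt2$, except in regime $11$, where it is a small number $\eta\in(0,1)$.

Fix a smooth nondecreasing function $a$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put
\[
\omega(x)=a(x-1),\quad \beta(x)=a(x-2),\quad \rho=\omega-\omega''-k,\quad
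k=\begin{cases}\frac12&\text{in }\GA,\\ \frac12\tanh x&\text{in }\GB .\end{cases}
\]
Thus $\rho>0$ on $[2,\infty)$, and in $\GB$ also on $(-\infty,0)$. Let $C=\sup|\rho|$ and $K=4C\cosh6$. Let $\phi$ be smooth, bounded with its derivatives, equal to $C(\cosh x-1)$ on $[-6,6]$ and positive elsewhere. Let
\[
V(x)=-1+(2+\varepsilon)\,a(x-4)\,a(6-x).
\]
So $-1\le V\le V(5)=1+\varepsilon$, and $V=-1$ outside $(4,6)$.

The table gives the running profits in column 1. For the other columns it gives the \emph{value} $h$ of staying forever, first in row 1 and then in row 2; the running profit is $h-h''$.
\[
\begin{array}{l|cc|ccc}
&\text{regime }11&\text{regime }21&\text{column }2&\text{column }3&\text{column }4\\ \hline
\text{player 1}&V-\frac12\eta^2V''&0&\frac32,\ 1&\beta+\frac12,\ \beta&\frac32,\ 1\\[2pt] \hline
\text{player 2 in }\GA&K&\rho&-1,\ -a(x)&-1,\ -a(-x)&\\ \hline
\text{player 2 in }\GB&0&-a(-x)&-1,\ -a(x)&0,\ 0&-M,\ -M\\
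\text{player 3 in }\GB&K&\rho&\phi,\ \phi&-1,\ 0&-M,\ -M
\end{array}
\]
The constants are chosen in the following order. Take $M$ larger than the supremum norms of all other profits of players 2 and 3. Take $B\ge0$ such that $\frac12(\cosh(B+4)-1)$ exceeds all profits of $P$. Set
\[
3\varepsilon=e^{-3}\,\frac{\sinh1}{\sinh(B+4)} .
\]
Finally take $\eta$ so small that $|f^1_{11}|\le\frac32$ and
\begin{equation}\label{slow}
\E\sup_{t\ge0}e^{-t}|V(x+\eta W_t)-V(x)|\le\varepsilon\qquad\text{for all }x .
\end{equation}
Condition [H2] holds with $\psi$ constant and $\Psi=\cosh x$. In the variable $e^{X/2}$, the state is a geometric Brownian motion in every regime.

The idea is as follows. In regime $21$, player 1 likes a change of column at $x<0$ and dislikes one at small $x>0$. If he expects the latter, he escapes to row 1 near $x=5$. This rewards $P$ for waiting, and the change of column is postponed to $x\le0$. If he expects the former he stays, and then $P$ does not wait. A lottery over columns at $x=0$ could balance the two effects, but it would leave player 1 without a best reply in regime $11$.

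\subsection{Proof of Theorem \ref{non}}

Suppose that a Markov equilibrium exists, and write $u=v^1$, $w=v^P$. All payoffs are bounded. Statements about the play hold almost surely, in equilibrium, from every starting position. Clocks are memoryless, so a player may deviate up to a stopping time and then collect his equilibrium payoff by resuming his strategy. We use two further facts.
\begin{enumerate}[label=(F\arabic*)]
\item Suppose that a stage in regime $s$ ends at a point $Y$ with an order placed by $p$ only. Then this order is worth at least $v^p_s(Y)$ to him. If $Y\in Z^p_s$, he could otherwise improve his law on orders. If his clock rang, he could otherwise ignore it and start a new one.
\item Suppose that several orders are placed together and one is withdrawn. If it would not have been executed, the outcome is unchanged. If it would have been executed with others, exactly those others are executed.
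\end{enumerate}

\emph{Step 1: first bounds.} Nobody switches outside column 1. Indeed, in $\GB$ the player who can still lead to column 4 gets more than $-M$ by never doing so. By (F1) and (F2) his order is never executed. So only player 1 could move. Each of his switches costs $1$ and changes his value by $\frac12$, while by never switching he secures at least his value in the table. Hence the payoffs outside column 1 are the values in the table.

Every player $p\ne1$ has a nonnegative payoff in column 1. To secure this he never orders in regime $11$. In regime $21$ he orders a switch worth $0$ to him as soon as there is one, except at points of another player's sure set. Then time passes only where his profit is nonnegative, and a change of column made by others is worth at least $0$ to him.

Since $r=1$, a payoff is an average of the running profit and of the payoff at the end of the stage. So $m_i=\sup u_{i1}$ satisfy $m_1\le\max(\frac32,m_2-1)$ and $m_2\le\max(1,m_1-1)$. Together with the option of never switching, this gives $0\le u_{21}\le1$.

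\emph{Step 2: regime $11$.} Let $x$ lie in the sure set of a player $p\ne1$. If an order of player 1 is executed there he gets at most $0$, while by withdrawing it he gets at least $\frac12$. So no order of his is executed, and the play leaves column 1 in row 1. In $\GA$ this gives $P$ the payoff $-1$. In $\GB$ the nonnegativity of the payoff of player 2 forces column 3, and again $P$ gets $-1$. This contradicts Step 1, so these sure sets are empty. By (F1), only player 1 ends a stage in regime $11$. If he does so at time $\tau$, then
\begin{equation}\label{u11}
u_{11}(x)=V(x)+\E\big[e^{-\tau}(u_{21}-1-V)(X_\tau)\big].
\end{equation}
By \eqref{slow}, $u_{11}\le V^++\varepsilon$. Also $u_{11}\ge V$, by never switching, since $\beta+\frac12\ge V$. So $L:=u_{11}-1$, the payoff of player 1 for leaving regime $21$ alone, satisfies
\begin{equation}\label{L}
L<0\ \text{ outside }(4,6),\qquad L\le2\varepsilon,\qquad L(5)>0 .
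\end{equation}
If $L(x)\ge0$, then $V(x)\ge1-\varepsilon$. By (F1), player 1 leaves regime $11$ only where $V\le u_{11}\le u_{21}-1\le0$. So \eqref{slow} gives $\E e^{-\tau}\le\varepsilon/(1-\varepsilon)\le\frac12$, and
\begin{equation}\label{reward}
w_{11}\ge K/2\qquad\text{on }\{L\ge0\}.
\end{equation}

\emph{Step 3: regime $21$.} Let $Z^*$ be the union of the sure sets of the players $p\ne1$ in this regime. At a point of $Z^*$, player 1 gets at least $\beta>L$ by placing no order, and joining a change of column loses him $\frac12$. So if he places an order there, it is never executed, and in particular it is yielding. It follows that $u_{21}\ge L$ everywhere. By (F1), player 1 leaves regime $21$ only alone, and only where $L\ge u_{21}\ge0$, hence inside $(4,6)$.

Call any other ending of a stage in regime $21$ an \emph{exit}, and denote its position by $Y$. Exits are worth at most $0$ to player 2, so by Step 1 and (F1) they are worth exactly $0$. This excludes column 4, column 2 at $Y>0$, and, in $\GA$, column 3 at $Y<0$. An exit at $Y>0$ is therefore made by $P$, and $w_{21}(Y)=0$. In $\GA$ this is true of every exit.

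Consider $\GB$. From $x<0$ the stage must end at once, since otherwise player 2 has a negative payoff. So $(-\infty,0]\subset Z^*$. At a point $x\ne0$ of $Z^2_{21}$, player $P$ gets $\phi(x)>0$ by placing no order, so the exit must be to column 2. In particular $Z^2_{21}\subset(-\infty,0]$.

In either game let $\rho(x)>0$, and in $\GB$ suppose also that $x\notin Z^2_{21}$. Then $P$ gets a positive payoff by placing no order until $X$ leaves a small interval around $x$. Indeed his profits there are positive in both regimes of column 1, and all continuations are nonnegative. So $w_{21}>0$ on $[2,\infty)$. In $\GB$ it also follows that $(-\infty,0)\subset Z^2_{21}$, since at any other negative point $P$ would exit at once with payoff $0$. In both games we conclude:
\begin{equation}\label{exits}
\begin{gathered}
\text{an exit at $Y<0$ leads to column 2;}\\
\text{an exit at $Y>0$ leads to column 3, with $Y<2$ and $w_{21}(Y)=0$.}
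\end{gathered}
\end{equation}

\emph{Step 4: two implications.} Let either $x_1\le4$ and $w_{21}(x_1)=0$, or $x_1=\infty$ and player 1 never leave regime $21$. Start from $x<x_1$, with $x>0$ in $\GB$. Let $\tau$ be the earlier of the end of the stage and the hitting time of $x_1$. The payoff of $P$ at $\tau$ is $0$, so It\^o's formula gives
\[
0\le w_{21}(x)=\E\int_0^\tau e^{-t}\rho(X_t)dt\le\omega(x)-\E\int_0^\tau e^{-t}k(X_t)dt .
\]
Since $k(X_t)>0$ before $\tau$ and $\omega=0$ on $(-\infty,1]$,
\begin{equation}\label{left}
\text{every such $x\le1$ belongs to $Z^*$ and satisfies $w_{21}(x)=0$.}
\end{equation}

The second implication is
\begin{equation}\label{zero}
\text{if $(-\infty,0)\subset Z^*$, then $0\in Z^*$ and the exit at $0$ leads to column 2.}
\end{equation}
Indeed $Z^*$ is closed, and $u_{21}=1$ on $(-\infty,0)$ by \eqref{exits}. From $x<0$ in regime $11$, an immediate switch gives player 1 the payoff $0$, while \eqref{u11} gives $u_{11}(x)\le-1+\E e^{-\tau}$. So $\tau=0$ and $x\in Z^1_{11}$. This set is closed, so it contains $0$, and $u_{11}(0)=u_{21}(0)-1$. But from $0$ player 1 can wait until $X$ leaves $(-\delta^2,\delta)$. The other players have no sure sets in regime $11$, so the resulting payoff tends to $0$ as $\delta\to0$. Hence $u_{21}(0)=1$. As $\beta(0)=0$, this proves \eqref{zero}.

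\emph{Step 5: $w_{21}>0$ on $(0,\infty)$.} Suppose that $w_{21}(x_1)=0$ for some $x_1>0$; then $x_1<2$. By \eqref{left}, $Z^*$ contains $(0,x_1\wedge1)$. So from any $x>0$, exits take place in $(0,2)$ and are worth $\beta=0$ to player 1.

Choose $y\in(4,6)$ with $L(y)\ge\frac12\sup L>0$. Start from $y$ in regime $21$ and let $T$ be the end of the stage. Then
\[
L(y)\le u_{21}(y)\le\sup L\cdot\E\big[e^{-T};\ \text{player 1 ends the stage}\big],
\]
so the last expectation is at least $\frac12$. By \eqref{reward}, $w_{21}(y)\ge K/4-C=\phi(6)\ge\phi(y)$, and also $w_{11}(y)\ge\phi(y)$.

Now start from $x_1$, and let $P$ place no order until $X$ leaves $(0,y)$. On this interval $(1-\cL_{21})\phi=-C\le\rho$ and $(1-\cL_{11})\phi\le K$. His continuation payoff is at least $\phi$ at both ends, in both regimes. In $\GB$ it equals $\phi$ if player 2 moves first. It\^o's formula gives $w_{21}(x_1)\ge\phi(x_1)>0$, a contradiction.

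\emph{Step 6: conclusion.} By Step 5 and \eqref{exits}, there are no exits at $Y>0$. If an exit at $0$ can occur, then $(-\infty,0)\subset Z^*$. In $\GB$ this was shown in Step 3, and in $\GA$ it follows from \eqref{left} with $x_1=0$. So by \eqref{exits} and \eqref{zero}, every exit leads to column 2 and is worth $1$ to player 1.

We claim that $-B\in Z^*$. Only $\GA$ needs a proof. There the function $h=\omega+\frac12(\cosh(x+B)-1)$ is nonnegative, satisfies $h-h''=\rho$, and has $h(4)\ge w_{21}(4)$. Player 1 does not move below $4$, and exits are worth $0$ to $P$. So It\^o's formula gives $w_{21}(-B)\le h(-B)=0$. Now \eqref{left} and the closedness of $Z^*$ prove the claim.

If the diffusion of regime $21$ started at $3$ reaches $-B$ before $4$, an exit has occurred by then. Hence
\[
u_{21}(3)\ge\frac{\sinh1}{\sinh(B+4)} .
\]
From $x\in(4,6)$, player 1 can wait until $X$ hits $3$, and any earlier change of column is worth $1$ to him. So $u_{21}(x)\ge e^{-3}u_{21}(3)\ge3\varepsilon>L(x)$, by \eqref{L}. Thus player 1 never leaves regime $21$. Then \eqref{left} with $x_1=\infty$ gives $w_{21}(1)=0$, contrary to Step 5. \qed

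\begin{rem}
The proof for $\GA$ does not use the particular rule for ties. It applies to any rule that executes a nonempty subset of the simultaneous orders, chosen as a possibly random function of the state, the regime and the orders. This includes a fixed priority and a public coin.
\end{rem}

\begin{cor}
For a given format, the following are equivalent.
\begin{enumerate}[(i)]
\item Every game satisfying [H1]--[H3] has a Markov equilibrium.
\item Every game satisfying [H1]--[H3] with finite costs has a credible Markov equilibrium.
\item There are two players, with two regimes each.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorems \ref{exist} and \ref{non}, it remains to show that (ii) fails for formats other than $(2,2)$. In the game of Theorem \ref{non}, replace each infinite cost by a finite one larger than $2\sup|f|$. Equilibrium payoffs are bounded by $\sup|f|$ in absolute value, so a credible equilibrium never orders such a switch. It would therefore be a Markov equilibrium of the original game.
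\end{proof}

\section{Conclusion}

For the one-dimensional nonzero-sum switching games of Section 2, the setting of two players with two regimes each is the only one in which a Markov equilibrium always exists. In that setting the equilibrium can be taken credible, and it solves a system of quasi-variational inequalities whose unknowns include the players' switching intensities. For credible equilibria these intensities are needed already for geometric Brownian motion with power profit. We have not shown that the switching regions have finitely many components. The counterexamples rest on an exact indifference at one point, so for larger formats they leave open both existence for generic data and existence of approximate Markov equilibria.

\begin{thebibliography}{99}\small
\bibitem{ABCCV} R. A\"id, M. Basei, G. Callegaro, L. Campi and T. Vargiolu, Nonzero-sum stochastic differential games with impulse controls: a verification theorem with applications, \emph{Math. Oper. Res.} 45 (2020), 205--232.
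\bibitem{BP} G. Barles and B. Perthame, Discontinuous solutions of deterministic optimal stopping time problems, \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 21 (1987), 557--579.
\bibitem{BF} A. Bensoussan and A. Friedman, Nonzero-sum stochastic differential games with stopping times and free boundary problems, \emph{Trans. Amer. Math. Soc.} 231 (1977), 275--327.
\bibitem{CS} S. Christensen and B. Schultz, On the existence of Markovian randomized equilibria in Dynkin games of war-of-attrition-type, arXiv:2406.09820.
\bibitem{DFM} T. De Angelis, G. Ferrari and J. Moriarty, Nash equilibria of threshold type for two-player nonzero-sum games of stopping, \emph{Ann. Appl. Probab.} 28 (2018), 112--147.
\bibitem{DGM} J.-P. D\'ecamps, F. Gensbittel and T. Mariotti, Mixed Markov-perfect equilibria in the continuous-time war of attrition, arXiv:2407.04878.
\bibitem{Di} A. Dixit, Entry and exit decisions under uncertainty, \emph{J. Polit. Econ.} 97 (1989), 620--638.
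\bibitem{DHMZ} B. Djehiche, S. Hamad\`ene, M.-A. Morlais and X. Zhao, On the equality of solutions of max-min and min-max systems of variational inequalities with interconnected bilateral obstacles, arXiv:1408.4282.
\bibitem{EM} B. El Asri and S. Mazid, Stochastic differential switching game in infinite horizon, arXiv:1805.01223.
\bibitem{EP} B. El Asri and M. Paka, Explicit solution to an optimal two-player switching game in infinite horizon, arXiv:2407.20913.
\bibitem{EP3} B. El Asri and M. Paka, Zero sum two-player differential game under three regimes, arXiv:2609.04100.
\bibitem{EK} N. El Karoui, Les aspects probabilistes du contr\^ole stochastique, \emph{Lecture Notes in Math.} 876, Springer, 1981, 73--238.
\bibitem{FT} D. Fudenberg and J. Tirole, Preemption and rent equalization in the adoption of new technology, \emph{Rev. Econ. Stud.} 52 (1985), 383--401.
\bibitem{HRR} C. Harris, P. Reny and A. Robson, The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization, \emph{Econometrica} 63 (1995), 507--544.
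\bibitem{Le} Y. Levy, Discounted stochastic games with no stationary Nash equilibrium: two examples, \emph{Econometrica} 81 (2013), 1973--2007; corrigendum with A. McLennan, 83 (2015), 1237--1252.
\bibitem{LL} L. Li and M. Ludkovski, Stochastic switching games, arXiv:1807.03893.
\bibitem{LP} V. Ly Vath and H. Pham, Explicit solution to an optimal switching problem in the two-regime case, \emph{SIAM J. Control Optim.} 46 (2007), 395--426.
\bibitem{RS} F. Riedel and J.-H. Steg, Subgame-perfect equilibria in stochastic timing games, \emph{J. Math. Econom.} 72 (2017), 36--50.
\bibitem{TH} S. Tang and S.-H. Hou, Switching games of stochastic differential systems, \emph{SIAM J. Control Optim.} 46 (2007), 900--929.
\end{thebibliography}

\end{document}
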